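\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Min}{\operatorname{Min}}

\title{Existence and Non-Existence of Canonical Maximal Consistent Subsystems of Fuzzy Relational Equations over Residuated Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how far Baaj's canonical maximal consistent subsystem of a $\max-T$ system can be extended. We consider finite systems of fuzzy relational equations over a bounded commutative integral residuated lattice $L$. A choice of a maximal consistent subsystem is called canonical if it does not depend on the numbering of the equations and unknowns. We prove that such a choice exists for all systems over $L$ if and only if $L$ is divisible and its poset of prime filters contains neither a three-element antichain nor an induced copy of the poset $\mathsf N$. For every other $L$, we construct a counterexample with at most six equations, and six is optimal when $L$ is divisible. The choice can be given by a formula with a fixed number of nested minima and maxima if and only if $L$ is a divisible chain. In the remaining positive cases, every canonical choice is P-hard to compute. In particular, for a continuous t-norm, a canonical choice exists with two outputs but not with three. None exists for a discontinuous t-norm, or for any residuated product on interval-valued truth degrees.
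\end{abstract}

\section{Introduction}

The theory of fuzzy relational equations starts with Sanchez \cite{sanchez}, who worked over a Brouwerian lattice and reduced the consistency of a system to a test on one explicit vector. This test remains valid over any residuated lattice \cite{dinola,belohlavek}. That setting includes the usual $\max-T$ systems on $[0,1]$, systems with several outputs, and systems with interval-valued coefficients. An inconsistent system can be repaired by changing its data \cite{cuninghame,baajlearning,baajmatrices,baajmip} or by discarding equations \cite{cechlarova,li}.

Baaj \cite{baaj} followed the second approach for the minimum, the product and \L ukasiewicz's t-norm. He proved that the equations whose term in the Chebyshev distance vanishes form a maximal consistent subsystem, indexed by a set $N_c$. Some maximal consistent subsystem can always be found by scanning the equations one at a time. However, $N_c$ has three properties that such a scan does not guarantee:
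\begin{itemize}
\item It is \emph{canonical}: it does not depend on the numbering of the equations and unknowns.
\item It is \emph{stable}: when a discarded equation is put back, that equation itself fails Sanchez's test.
\item It is given by an \emph{analytical formula}, with a fixed number of nested minima and maxima.
\end{itemize}

In this article, we find all the residuated lattices over which each of these properties can be guaranteed. The three notions are made precise in (Subsection \ref{sub:def}). We call $L$ \emph{narrow} if it is divisible and its prime filters, ordered by inclusion, contain neither three pairwise incomparable elements nor four elements ordered like the letter $\mathsf N$. Our main results, (Theorem \ref{th:main}) and (Theorem \ref{th:lower}), give the following trichotomy.

\begin{center}
\begin{tabular}{llll}
\toprule
$L$ & canonical choice & stable subsystem & formula\\
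\midrule
divisible chain & exists & exists and is unique & exists\\
narrow, not a chain & exists, always P-hard & exists & none\\
not narrow & fails with $\le 6$ equations & existence is NP-hard & none\\
\bottomrule
\end{tabular}
\end{center}

For $\max-T$ learning, where an equation is a training datum, the limit lies between two and three outputs. With a continuous t-norm and two outputs, a canonical subsystem is obtained in $O(n^2m)$ operations for $n$ equations and $m$ unknowns. This is the bound of \cite{baaj} for one output. With three outputs, six data suffice to exclude any canonical choice (Example \ref{ex:three}). An interval also consists of two numbers, but interval-valued systems fall on the negative side (Corollary \ref{cor:interval}).

The closest earlier work is \cite{baaj}, and we know of no earlier result on canonical maximal consistent subsystems over a non-linear scale. Algorithms reporting the equations that fail the consistency test go back at least to \cite{peeva}. We borrow three ideas from other fields. The iteration of (Lemma \ref{lem:two}) is the fixed-point form of the stable matching algorithm \cite{gale,fleiner}; a related contrast between two and three colours appears in \cite{sands}. Our counterexamples encode kernels of directed graphs, known in argumentation as stable extensions \cite{dung}. The computations of (Lemma \ref{lem:stab}) are of a kind familiar from the ordinal sum decomposition of hoops \cite{blok}.

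We proceed in the following order. (Section \ref{sec:back}) recalls residuated lattices and the set $N_c$. (Section \ref{sec:prel}) contains the definitions and first lemmas. We build the counterexamples in (Section \ref{sec:neg}), then the canonical subsystem in (Section \ref{sec:pos}), which completes the classification. (Section \ref{sec:lower}) gives the computational lower bounds and treats the usual scales of truth degrees.

\section{Background}\label{sec:back}

In this section, we collect the known facts that we use. For residuated lattices we refer to \cite{galatos,belohlavek}, and for t-norms to \cite{klement}.

\subsection{Residuated lattices and their prime filters}

A \emph{residuated lattice} is here a bounded lattice $L$, with $0\ne1$, equipped with a commutative and associative product with unit $1$ and an operation $\to$ such that
\[ xy\le z \iff y\le x\to z. \]
We do not assume that $L$ is complete. The product distributes over finite joins, and we have $xy\le x$ and $x\to(y\to z)=xy\to z$.

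The lattice $L$ is \emph{divisible} if $b\le a$ implies $b=aw$ for some $w\in L$. One can then take $w=a\to b$. Heyting algebras, MV-algebras and $[0,1]$ with a continuous t-norm are divisible.

A \emph{filter} is an upward closed set that contains $1$ and is closed under products. A proper filter $\mu$ is \emph{prime} if $x\vee y\in\mu$ implies $x\in\mu$ or $y\in\mu$. The following facts are standard for a filter $\theta$.
\begin{itemize}
\item[(F1)] If $\theta$ is proper, it defines a quotient residuated lattice $L/\theta$, in which $x\le y$ if and only if $x\to y\in\theta$. The quotient is divisible if $L$ is.
\item[(F2)] The filter generated by $\theta$ and $u$ is $\{z\mid u^k\to z\in\theta\text{ for some }k\ge1\}$.
\item[(F3)] The filter $\theta$ is the intersection of the prime filters containing it. Each of these contains one that is minimal among them.
\end{itemize}

\subsection{Solving systems over a residuated lattice}

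Put $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$. A matrix $A=[a_{ij}]\in L^{n\times m}$ and a vector $b=[b_i]\in L^n$ define the system
\[ (S):\qquad h_i(x)=b_i\quad(i\in N),\qquad\text{where } h_i(x)=\bigvee_{j\in M}a_{ij}x_j \text{ and } x\in L^m. \]
We identify a subsystem with the set $R\subseteq N$ of its indexes. It is \emph{consistent} if its equations have a common solution, and the empty subsystem is consistent. Maximality refers to inclusion. By residuation,
\begin{equation}\label{eq:e}
h_k(x)\le b_k\ \text{ for all }k\in R\iff x\le e^R,\qquad\text{where } e^R_j=\bigwedge_{k\in R}(a_{kj}\to b_k).
\end{equation}
Sanchez's test follows: $R$ is consistent if and only if $e^R$ solves its equations.

\subsection{The canonical subsystem of a $\max-T$ system}

Let $L=[0,1]$, and let the product be one of the three t-norms of \cite{baaj}. The Chebyshev distance is written there as $\max_i\delta_i$, with $\delta_i=\min_j\max_k\delta^T_{ijk}$, and $N_c=\{i\mid\delta_i=0\}$. By Lemmas 1 and 2 of \cite{baaj}, we have $\max_k\delta^T_{ijk}=0$ if and only if $b_i\le a_{ij}(a_{kj}\to b_k)$ for all $k$. Hence
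\begin{equation}\label{eq:nc}
N_c=\{i\in N\mid b_i\le h_i(e^N)\}.
\end{equation}
Theorem 1 of \cite{baaj} states that $N_c$ is a maximal consistent subsystem, provided that some equation is solvable on its own.

\section{Preliminaries}\label{sec:prel}

In this section, we formalize the three properties of $N_c$ and establish the algebraic facts needed later.

\subsection{Canonical rules, stable subsystems and formulas}\label{sub:def}

A \emph{renumbering} is a pair $(\pi,\tau)$ of permutations of $N$ and $M$. It sends $(A,b)$ to the system $(A',b')$ given by $a'_{\pi(i)\tau(j)}=a_{ij}$ and $b'_{\pi(i)}=b_i$. It is an \emph{automorphism} if $(A',b')=(A,b)$. A set $R$ is \emph{invariant} if $\pi(R)=R$ for every automorphism.

\begin{definition}
A \emph{canonical rule} over $L$ assigns to every system $S$ over $L$ a maximal consistent subsystem $\rho(S)$, so that $\rho(S')=\pi(\rho(S))$ whenever $(\pi,\tau)$ sends $S$ to $S'$.
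\end{definition}

In particular, $\rho(S)$ is invariant. A rule may depend on $L$ in any way, and it need not be computable.

\begin{definition}
For $R\subseteq N$, let $\Phi(R)$ be the set of $i\in N$ for which some $x\le e^R$ satisfies $h_i(x)=b_i$. The set $R$ is \emph{stable} if $\Phi(R)=R$.
\end{definition}

By (\ref{eq:e}), we have $i\in\Phi(R)$ exactly when equation $i$ holds at $e^{R\cup\{i\}}$.

\begin{definition}
An \emph{analytical formula} is a finite expression $\varphi(i)$, the same for all $n$ and $m$. It is built from the entries $a_{kj}$, $b_k$ and equality tests between indexes by two kinds of steps:
\begin{itemize}
\item applying an arbitrary function to finitely many expressions;
\item letting an index run over $N$ or $M$, and applying an arbitrary function to the set of values obtained, for instance $\min$, $\max$, $\bigwedge$ or $\bigvee$.
\end{itemize}
The formula \emph{defines} the set $\{i\in N\mid\varphi(i)=0\}$.
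\end{definition}

The expression $\delta_i$ is an analytical formula. The set defined by a formula commutes with renumberings.

\begin{definition}
Let $\Gamma(L)$ be the graph whose vertices are the prime filters of $L$, two of them being adjacent when neither contains the other. We call $L$ \emph{narrow} if it is divisible and $\Gamma(L)$ has no triangle and no induced path on four vertices.
\end{definition}

An induced path on four vertices of $\Gamma(L)$ is the same as an induced copy of the poset $\mathsf N$, whose relations are $p<q$, $r<q$, $r<s$.

\begin{example}
The filters of a chain are pairwise comparable, so a divisible chain is narrow. Consider a product of $p$ divisible chains. The $p$ unit vectors have join $1$, so each prime filter contains one of them and is defined by a condition on that coordinate. The prime filters thus form $p$ mutually incomparable chains, and the product is narrow if and only if $p\le2$.

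In a finite Heyting algebra, the prime filters correspond to the join-irreducible elements. The eight down-sets of $\mathsf N$ therefore form a Heyting algebra that is not narrow, although its lattice embeds in a product of two chains.
\end{example}

\subsection{Preliminary results}

\begin{lemma}\label{lem:phi}
Let $R\subseteq N$.
\begin{enumerate}
\item The map $\Phi$ reverses inclusion, and $i\in\Phi(R)$ if and only if $i\in\Phi(R\setminus\{i\})$.
\item The set $R$ is consistent if and only if $R\subseteq\Phi(R)$. A stable set is a maximal consistent subsystem.
\item If $L$ is divisible, then $\Phi(R)=\{i\in N\mid b_i\le h_i(e^R)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from (\ref{eq:e}). For $i\in R$, we have $i\in\Phi(R)$ if and only if $h_i(e^R)=b_i$, which gives the consistency criterion. If $R$ is stable and $R\cup\{i\}$ is consistent, then $i\in\Phi(R)=R$.

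In the third statement, the inclusion $\subseteq$ holds because $h_i$ is increasing. Conversely, if $b_i\le h_i(e^R)$, write $b_i=w\,h_i(e^R)$. Then $x=we^R$ satisfies $x\le e^R$ and $h_i(x)=b_i$.
\end{proof}

An element of $L$ is a \emph{node} if it is comparable with every element of $L$.

\begin{lemma}\label{lem:remove}
Let $L$ be divisible and $Z\subseteq R\setminus\Phi(R)$. If $b_k$ is a node for every $k\in Z$, then $\Phi(R\setminus Z)=\Phi(R)$.
\end{lemma}
\begin{proof}
Let $k\in Z$ and $R'=R\setminus\{k\}$. By (Lemma \ref{lem:phi}), we have $k\notin\Phi(R')$, hence $b_k\not\le h_k(e^{R'})$. Since $b_k$ is a node, $h_k(e^{R'})\le b_k$. By (\ref{eq:e}), this gives $e^{R'}=e^R$, and so $\Phi(R')=\Phi(R)$. We remove the other elements of $Z$ in the same way.
\end{proof}

By (\ref{eq:nc}), $N_c=\Phi(N)$. We thus recover Baaj's theorem in the form that we need.

\begin{proposition}\label{prop:chain}
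Over a divisible chain, $\Phi(N)$ is the unique stable subsystem, and it is defined by an analytical formula.
\end{proposition}
\begin{proof}
(Lemma \ref{lem:remove}) with $R=N$ and $Z=N\setminus\Phi(N)$ shows that $\Phi(N)$ is stable. Any stable $R$ satisfies $R=\Phi(R)\supseteq\Phi(N)$, and equality holds by maximality. The formula is given by the third statement of (Lemma \ref{lem:phi}).
\end{proof}

For $b\in L$, put $\St(b)=\{x\in L\mid bx=b\}$. This is a filter, and it is proper when $b\ne0$.

\begin{lemma}\label{lem:stab}
Let $L$ be divisible and $b,c\in L$.
\begin{enumerate}
\item If $b\le c$, then $\St(c)\subseteq\St(b)$.
\item We have $(c\to b)\vee(b\to c)\in\St(b)$.
\item If $b$ and $c$ are incomparable modulo a filter $\theta$, there are prime filters $\nu,\nu'\supseteq\theta$ such that $c\to b\in\nu\setminus\nu'$ and $b\to c\in\nu'\setminus\nu$.
\item If a prime filter $\mu$ satisfies $\St(b)\subseteq\mu\subsetneq\St(c)$, then $b\in\St(c)$.
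\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, write $b=cw$. Then $cx=c$ implies $bx=b$.

Put $d=b\vee c$, $u=c\to b=d\to b$ and $v=b\to c=d\to c$. Divisibility gives $du=b$ and $dv=c$. Hence $d(u\vee v)=d$, and the second statement follows from the first.

We also have $u\to v=du\to c=v$, so $u^k\to v=v$ for all $k$. In the third statement, $v\notin\theta$. By (F2), $v$ is not in the filter generated by $\theta$ and $u$, and (F3) provides $\nu$. We obtain $\nu'$ by symmetry.

For the last statement, take $x\in\St(c)\setminus\mu$ and put $y=c\to cb$, so that $b\le y$. We have
\[ (x\vee y)\to y=x\to y=xc\to cb=y. \]
By divisibility, $(x\vee y)y=y$. Therefore $x\vee y\in\St(y)\subseteq\St(b)\subseteq\mu$. Since $\mu$ is prime and $x\notin\mu$, we get $y\in\mu\subseteq\St(c)$. Thus $c=cy\le cb\le c$.
\end{proof}

\section{Constructing systems with no canonical maximal consistent subsystem}\label{sec:neg}

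In this section, we encode directed graphs in systems of equations, and we show that a directed triangle can be encoded whenever $L$ is not narrow.

A \emph{label} is a triple $\lambda=(\alpha,\gamma,\beta)\in L^3$ such that $\beta=\alpha w$ for some $w\in L$. For a second label $\lambda'=(\alpha',\gamma',\beta')$, we write $\lambda\rhd\lambda'$ if no $x,y\in L$ satisfy
\begin{equation}\label{eq:attack}
\gamma x\le\beta\quad\text{and}\quad\alpha'x\vee\gamma'y=\beta'.
\end{equation}

A \emph{labelled graph} is a finite directed graph $G=(V,E)$ without loops, with labels $\lambda_v=(\alpha_v,\gamma_v,\beta_v)$ such that $\lambda_v\rhd\lambda_u$ for every arc $(v,u)$. A \emph{kernel} is a set $K\subseteq V$ such that, for every vertex $u$, we have $u\in K$ if and only if no arc goes from $K$ to $u$.

We associate two systems with $G$:
\begin{align*}
S^1(G):&\qquad \alpha_vx_v\ \vee\bigvee_{(v,u)\in E}\gamma_vx_u=\beta_v &&(v\in V),\\
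S^2(G):&\qquad \alpha_vx_{v,0}\vee\alpha_vx_{v,1}\ \vee\bigvee_{(v,u)\in E}\gamma_vx_{u,\sigma}=\beta_v &&(v\in V,\ \sigma\in\{0,1\}).
\end{align*}
Exchanging $0$ and $1$ in the indexes of all equations and unknowns is an automorphism of $S^2(G)$. We call it the \emph{swap}.

\begin{lemma}\label{lem:gadget}
Let $G$ be a labelled graph.
\begin{enumerate}
\item The stable subsystems of $S^1(G)$ are the kernels of $G$.
\item The maximal consistent subsystems of $S^2(G)$ fixed by the swap are the sets $K\times\{0,1\}$, where $K$ is a kernel of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $w_v$ such that $\alpha_vw_v=\beta_v$.

$\bullet$ First statement. If $v\in R$ and $(v,u)\in E$, a vector showing that $u\in\Phi(R)$ would give a solution of (\ref{eq:attack}). So $u\notin\Phi(R)$. If no arc goes from $R$ to $u$, take $x_u=w_u$ and set the other unknowns to $0$. Equation $u$ holds, and the other equations of $R$ have left-hand side $0$. So $u\in\Phi(R)$. Thus $\Phi(R)$ is the set of vertices receiving no arc from $R$.

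$\bullet$ Second statement. The sets fixed by the swap are the sets $K\times\{0,1\}$. If $(v,u)\in E$, the three equations $(v,0)$, $(v,1)$, $(u,\sigma)$ are inconsistent, because $x=x_{u,0}\vee x_{u,1}$ would give a solution of (\ref{eq:attack}). If $K$ contains no arc, then $K\times\{0,1\}$ is solved by $x_{v,1}=w_v$ for $v\in K$, all other unknowns being $0$. Hence $K\times\{0,1\}$ is consistent exactly when $K$ contains no arc.

Assume this, and let $u\notin K$. If $u$ receives an arc from $K$, neither $(u,0)$ nor $(u,1)$ can be added. Otherwise, we also set $x_{u,1}=w_u$. This unknown occurs in no equation of $K\times\{0,1\}$. Equation $(u,0)$ now holds, since its terms $\gamma_ux_{u',0}$ are zero. Hence the subsystem is maximal exactly when $K$ is a kernel.
\end{proof}

\begin{lemma}\label{lem:labels}
\begin{enumerate}
\item If $L$ is not narrow, there are labels such that $\lambda_1\rhd\lambda_2\rhd\lambda_3\rhd\lambda_1$.
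\item If $L$ is divisible and is not a chain, there are $\beta,\gamma\in L$ such that $(1,\gamma,\beta)\rhd(1,\beta,\gamma)\rhd(1,\gamma,\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $L$ is not divisible. Take $b\le a$ such that $b$ is not of the form $aw$. If $ax\le b$ and $bx\vee ay=b$, then $b\le ax\vee ay\le b$, so $b=a(x\vee y)$, which is impossible. Hence $(b,a,b)\rhd(b,a,b)$, and we use this label three times.

Next, let $\mu,\mu'$ be incomparable prime filters. Denote by $\lambda(\mu,\mu')$ any label $(1,\gamma,\beta)$ with $\beta\in\mu\setminus\mu'$ and $\gamma\in\mu'\setminus\mu$. We claim that
\begin{equation}\label{eq:primes}
\nu\subseteq\mu'\quad\Longrightarrow\quad\lambda(\mu,\mu')\rhd\lambda(\nu,\nu').
\end{equation}
Write $\lambda(\nu,\nu')=(1,\gamma',\beta')$ and assume (\ref{eq:attack}). Then $x\vee\gamma'y\in\nu$, while $\gamma'y\notin\nu$ because $\gamma'\notin\nu$. So $x\in\nu\subseteq\mu'$. It follows that $\gamma x\in\mu'$, hence $\beta\in\mu'$, a contradiction.

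If $L$ is divisible and not narrow, there are prime filters $\mu_1,\dots,\mu_4$ such that consecutive ones are incomparable and $\mu_1\subseteq\mu_4$. For a triangle of $\Gamma(L)$, take $\mu_4=\mu_1$. For an induced path, the two ends are comparable, and we number the path from the smaller one. By (\ref{eq:primes}), the labels $\lambda_r=\lambda(\mu_r,\mu_{r+1})$ prove the first statement.

If $L$ is divisible and not a chain, the third statement of (Lemma \ref{lem:stab}), with $\theta=\{1\}$, gives incomparable prime filters $\mu,\mu'$. We apply (\ref{eq:primes}) to $(\mu,\mu')$ and $(\mu',\mu)$.
\end{proof}

A directed triangle has no kernel. The two lemmas therefore give:

\begin{proposition}\label{prop:neg}
If $L$ is not narrow, some system of six equations over $L$ has no invariant maximal consistent subsystem, and some system of three equations has no stable subsystem.
\end{proposition}

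\begin{example}\label{ex:three}
Let $T$ be a continuous t-norm. A matrix equation $A\,\Box^{\max}_T\,W=B$ with $B\in[0,1]^{n\times p}$ is said to have $p$ \emph{outputs}. Its subsystems are sets of rows. It is a system over $[0,1]^p$ whose coefficients $a_{ij}$ are constant vectors.

Let $u_r$ be the $r$-th unit vector, and put $\lambda_r=(1,\frac12,u_r)$. For $r\ne r'$, the equality in (\ref{eq:attack}) forces coordinate $r'$ of $x$ to be $1$, and the inequality then fails in that coordinate. So $\lambda_r\rhd\lambda_{r'}$. For $p=3$, the directed triangle gives
\[
A=\begin{bmatrix}
1&1&0.5&0&0&0\\
1&1&0&0.5&0&0\\
0&0&1&1&0.5&0\\
0&0&1&1&0&0.5\\
0.5&0&0&0&1&1\\
0&0.5&0&0&1&1
\end{bmatrix},\qquad
B=\begin{bmatrix}
1&0&0\\1&0&0\\0&1&0\\0&1&0\\0&0&1\\0&0&1
\end{bmatrix}.
\]
The non-empty consistent sets fixed by the swap are $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. They can be enlarged by rows $5$, $1$ and $3$ respectively, so none is maximal.
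\end{example}

\section{Finding a canonical maximal consistent subsystem over a narrow lattice}\label{sec:pos}

In this section, we first treat a group of equations governed by two filters (Lemma \ref{lem:two}). We then show that every system over a narrow lattice splits into such groups, which can be treated one after another (Lemma \ref{lem:levels}).

Let $L$ be divisible. For a proper filter $\mu$, denote by $\Phi_\mu$ the map $\Phi$ of the image of the system in $L/\mu$. By (F1) and (Lemma \ref{lem:phi}),
\[ \Phi_\mu(R)=\{i\in N\mid b_i\to h_i(e^R)\in\mu\}. \]

\begin{lemma}\label{lem:two}
Let $L$ be divisible, let $H,D\subseteq N$ be disjoint, and let $\mu,\mu'$ be proper filters. Assume that, for every $i\in D$, we have $\mu\cap\mu'\subseteq\St(b_i)$ and $b_i$ is a node both in $L/\mu$ and in $L/\mu'$. For $X\subseteq D$, put
\[ P(X)=D\cap\Phi_\mu(H\cup X),\qquad P'(X)=D\cap\Phi_{\mu'}(H\cup X). \]
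The sequence $X_0=\emptyset$, $X_{l+1}=P'(P(X_l))$ reaches a fixed point $X$ in at most $|D|$ steps, and $R=X\cap P(X)$ satisfies
\[ R=D\cap\Phi(H\cup R). \]
\end{lemma}
\begin{proof}
Both $P$ and $P'$ reverse inclusion, so the sequence is increasing. Put $Y=P(X)$, so that $X=P'(Y)$ and $R=X\cap Y$.

The set $X\setminus Y$ is disjoint from $\Phi_\mu(H\cup X)$. Applying (Lemma \ref{lem:remove}) in $L/\mu$, we get $P(R)=P(X)=Y$. Likewise, removing $Y\setminus X$ from $H\cup Y$ in $L/\mu'$ gives $P'(R)=P'(Y)=X$. Hence $P(R)\cap P'(R)=R$.

It remains to see that $P(R)\cap P'(R)=D\cap\Phi(H\cup R)$. For $i\in D$, put $z=b_i\to h_i(e^{H\cup R})$. If $i\in\Phi(H\cup R)$, then $z=1\in\mu\cap\mu'$. Conversely, if $z\in\mu\cap\mu'$, then $b_i=b_iz\le h_i(e^{H\cup R})$, so $i\in\Phi(H\cup R)$.
\end{proof}

\begin{example}
Consider the two equations $x=(1,0)$ and $x=(0,1)$ over $[0,1]^2$. Here $\Phi(N)$ is empty, so (\ref{eq:nc}) does not give a maximal consistent subsystem. Take $H=\emptyset$, $D=\{1,2\}$, $\mu=\{1\}\times[0,1]$ and $\mu'=[0,1]\times\{1\}$. We find $X=\{1\}$ and $P(X)=\{1,2\}$, which gives the stable set $R=\{1\}$.
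\end{example}

Assume now that $L$ is narrow. We need two observations on the connected components of $\Gamma(L)$.

First, each component is a single vertex or a complete bipartite graph. Indeed, a shortest odd cycle would be induced, so it would be a triangle or contain an induced path on four vertices. The graph is therefore bipartite. Shortest paths are induced and thus have at most two edges, so vertices on opposite sides of a component are adjacent.

Second, the components are linearly ordered. A prime filter outside a component is comparable with all its members, and it cannot lie between two incomparable ones. By connectedness, it is below all of them or above all of them. We write $C\prec C'$ when every member of $C$ is strictly contained in every member of $C'$.

For $b\ne0$, let $\Min(b)$ be the set of minimal prime filters containing $\St(b)$. By (F3), it is non-empty and its intersection is $\St(b)$. Its members are pairwise incomparable. So there are at most two of them, and they lie in a single component, denoted $C(b)$.

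\begin{lemma}\label{lem:levels}
Let $L$ be narrow and $b,c\ne0$.
\begin{enumerate}
\item If $C(b)\prec C(c)$, then $b\in\St(c)$.
\item For every $\mu\in C(b)$, the element $b$ is a node in $L/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
$\bullet$ First statement. Take $\mu\in\Min(b)$. It is contained in every member of $\Min(c)$, hence in $\St(c)$. The inclusion is strict, for otherwise $\Min(c)=\{\mu\}$ and $C(c)=C(b)$. We conclude by the last statement of (Lemma \ref{lem:stab}).

$\bullet$ Second statement. Suppose that some $d$ is incomparable with $b$ modulo $\mu$. Put $u=d\to b$ and $v=b\to d$. By (Lemma \ref{lem:stab}), there are prime filters $\nu,\nu'\supseteq\mu$ with $u\in\nu\setminus\nu'$ and $v\in\nu'\setminus\nu$. They form an edge of some component $C'$.

In a complete bipartite graph, every vertex is adjacent to one end of any given edge. Since $\mu$ is adjacent to neither $\nu$ nor $\nu'$, we have $C(b)\ne C'$, and so $C(b)\prec C'$.

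Take $\mu_0\in\Min(b)$. Then $\mu_0\subseteq\nu\cap\nu'$. By (Lemma \ref{lem:stab}), $u\vee v\in\St(b)\subseteq\mu_0$. Hence $u$ or $v$ belongs to $\nu\cap\nu'$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:pos}
If $L$ is narrow, there is a canonical rule over $L$ whose values are all stable.
\end{proposition}
\begin{proof}
Fix an arbitrary linear order on the set of prime filters of $L$. Given a system, put $D_0=\{i\mid b_i=0\}$. Let $C_1\succ C_2\succ\dots\succ C_q$ be the distinct components $C(b_i)$ for $i\notin D_0$, and let $D_t$ be the set of $i\notin D_0$ with $C(b_i)=C_t$.

For $t\ge1$, the finite set $\bigcup_{i\in D_t}\Min(b_i)\subseteq C_t$ has one or two elements that are minimal for inclusion. Call them $\mu_t,\mu'_t$ according to the fixed order, with $\mu_t=\mu'_t$ if there is only one. Then $\mu_t\cap\mu'_t\subseteq\St(b_i)$ for all $i\in D_t$. By (Lemma \ref{lem:levels}), each such $b_i$ is a node modulo $\mu_t$ and modulo $\mu'_t$.

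Put $R_0=D_0$. For $t=1,\dots,q$, apply (Lemma \ref{lem:two}) to $D_t$, $\mu_t$, $\mu'_t$ and $H=R_0\cup\dots\cup R_{t-1}$. We obtain sets $R_t$ such that
\begin{equation}\label{eq:level}
R_t=D_t\cap\Phi(R_0\cup\dots\cup R_t).
\end{equation}
This also holds for $t=0$, since the zero vector solves the equations of $D_0$.

Let $R=R_0\cup\dots\cup R_q$. By (\ref{eq:level}), $D_t\cap\Phi(R)\subseteq R_t$. Conversely, let $i\in R_t$, and take $x\le e^{R_0\cup\dots\cup R_t}$ with $h_i(x)=b_i$. Let $s$ be the product of the $b_k$ for $k\in R_{t+1}\cup\dots\cup R_q$. Each factor belongs to $\St(b_i)$, by (Lemma \ref{lem:levels}) if $t\ge1$ and trivially if $t=0$. Hence $h_i(sx)=sb_i=b_i$. For each of these indexes $k$, we also have $h_k(sx)\le s\le b_k$. Since $sx\le x$, it follows that $sx\le e^R$, and so $i\in\Phi(R)$. Thus $R$ is stable.

The components $C_t$ and the filters $\mu_t,\mu'_t$ depend only on the set of values $\{b_1,\dots,b_n\}$. The sets $D_t$ and the maps $\Phi_\mu$ commute with renumberings. The rule $S\mapsto R$ is therefore canonical.
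\end{proof}

We can now state the classification.

\begin{theorem}\label{th:main}
For a residuated lattice $L$, the following statements are equivalent.
\begin{enumerate}
\item There is a canonical rule over $L$.
\item Every system over $L$ with at most six equations has an invariant maximal consistent subsystem.
\item Every system over $L$ has a stable subsystem.
\item Every system over $L$ with at most three equations has a stable subsystem.
\item The lattice $L$ is narrow.
\end{enumerate}
\end{theorem}
\begin{proof}
By (Proposition \ref{prop:pos}), statement 5 implies statements 1 and 3. These imply statements 2 and 4 respectively. By (Proposition \ref{prop:neg}), each of statements 2 and 4 implies statement 5.
\end{proof}

The number six cannot be lowered, as the next result shows.

\begin{proposition}\label{prop:six}
Let $L$ be a residuated lattice that is not narrow. The least number of equations in a system with no invariant maximal consistent subsystem is two if $L$ is not divisible, and six if $L$ is divisible.
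\end{proposition}
\begin{proof}
With one equation, every subsystem is invariant. If $b\le a$ and $b$ is not of the form $aw$, consider
\begin{equation}\label{eq:two}
bx_1\vee ax_2=b,\qquad ax_1\vee bx_2=b.
\end{equation}
Each equation is solvable, but together they imply $a(x_1\vee x_2)=b$. The two maximal consistent subsystems are thus singletons, and an automorphism exchanges them.

Now let $L$ be divisible. We claim that, for an invariant set $H$ and an orbit $O\subseteq N$ of the automorphism group,
\begin{equation}\label{eq:orbit}
O\cap\Phi(H)\ne\emptyset\quad\Longrightarrow\quad O\subseteq\Phi(H\cup O).
\end{equation}
The equations of $O$ have a common right-hand side $b$. Take $o\in O$ and $x\le e^H$ with $h_o(x)=b$. Put $c_j=\bigvee_{i\in O}a_{ij}$. By divisibility, there are $w_j$ with $a_{oj}x_j=c_jx_jw_j$. The vector $y=[x_jw_j]$ satisfies $\bigvee_{i\in O}h_i(y)=b$ and $y\le x$, so $y\le e^{H\cup O}$. Hence $\bigvee_{i\in O}h_i(e^{H\cup O})=b$. By symmetry, all terms of this join are equal, which proves (\ref{eq:orbit}).

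Consider a system with at most five equations. It has at most two orbits that are not singletons. We ignore any orbit made of unsolvable equations, since no consistent subsystem meets it. Each remaining orbit is consistent, by (\ref{eq:orbit}) with $H=\emptyset$.

If the union of the remaining non-singleton orbits is consistent, any maximal consistent subsystem containing it is invariant. Otherwise there are two such orbits $O_1,O_2$, and we may assume that $O_2\not\subseteq\Phi(O_1\cup O_2)$. By (\ref{eq:orbit}), $O_2\cap\Phi(O_1)=\emptyset$. A maximal consistent subsystem containing $O_1$ then avoids $O_2$, so it is invariant. Six equations are thus necessary, and they suffice by (Proposition \ref{prop:neg}).
\end{proof}

\section{Lower bounds and consequences for the usual scales}\label{sec:lower}

In this section, we show that the iteration of (Lemma \ref{lem:two}) cannot be replaced by a formula. We then apply our results to the usual scales of truth degrees.

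\subsection{Lower bounds}

We use three classical results.
\begin{itemize}
\item Evaluating a Boolean circuit of fan-in at most two is P-complete under logarithmic-space reductions \cite{ladner}.
\item Parity has no circuits of constant depth and polynomial size with unbounded fan-in AND and OR gates and negations \cite{furst}.
\item Deciding whether a directed graph has a kernel is NP-complete \cite{chvatal}. The usual definition of a kernel differs from ours by reversing the arcs.
\end{itemize}
In the problems below, the coefficients range over a fixed finite subset of $L$ and are encoded as symbols.

\begin{lemma}\label{lem:circuit}
Let $\lambda\rhd\lambda'\rhd\lambda$, and consider the systems $S=S^2(G)$ where $G$ carries only these labels. If $\rho(S)$ is an invariant maximal consistent subsystem of each such $S$, then deciding whether $i\in\rho(S)$ is P-hard. Moreover, no analytical formula defines a maximal consistent subsystem of each such $S$.
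\end{lemma}
\begin{proof}
Take a circuit, and regard its inputs as constant gates of fan-in zero. For a gate $g$ that applies $f_g$ to the gates $g_1,\dots,g_k$, create the vertices $(g,0)$ and $(g,1)$ with label $\lambda$. Create also a vertex $[g,w]$ with label $\lambda'$ for each $w\in\{0,1\}^k$. Draw an arc from $(g_l,1-w_l)$ to $[g,w]$ for every $l$, and an arc from $[g,w]$ to $(g,1-f_g(w))$.

This labelled graph $G$ is acyclic, so it has a unique kernel $K$. By induction along the circuit, $[g,w]\in K$ exactly when $w$ lists the values of $g_1,\dots,g_k$, and $(g,c)\in K$ exactly when $g$ has value $c$. By (Lemma \ref{lem:gadget}), $\rho(S^2(G))=K\times\{0,1\}$, and we read the output of the circuit from this set. The reduction uses logarithmic space.

Suppose now that a formula defines a maximal consistent subsystem of each of these systems. This subsystem is invariant, so it is again $K\times\{0,1\}$. Apply the construction to a circuit of linear size for parity. The vertices of $G$ do not depend on the input, and each entry of the system depends on at most one input bit.

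Every subexpression of the formula takes its values in a finite set independent of the size of the system. Introduce one Boolean signal for each subexpression, each assignment of its free indexes and each possible value. There are polynomially many signals. Each is computed, in constant depth and polynomial size, from the signals of the immediate subexpressions. We obtain constant-depth circuits of polynomial size for parity, contradicting \cite{furst}.
\end{proof}

\begin{theorem}\label{th:lower}
Let $L$ be a residuated lattice.
\begin{enumerate}
\item Some analytical formula defines a maximal consistent subsystem of every system over $L$ if and only if $L$ is a divisible chain.
\item If $L$ is narrow and is not a chain, then deciding whether $i\in\rho(S)$ is P-hard for every canonical rule $\rho$, already for systems with coefficients in a fixed set of four elements.
\item If $L$ is not narrow, then deciding whether a system has a stable subsystem is NP-hard, already for systems with coefficients in a fixed finite set.
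\end{enumerate}
\end{theorem}
\begin{proof}
Divisible chains are covered by (Proposition \ref{prop:chain}). If $L$ is narrow and is not a chain, (Lemma \ref{lem:labels}) and (Lemma \ref{lem:circuit}) give the second statement and exclude a formula. If $L$ is not narrow, a formula would define a canonical rule, contrary to (Theorem \ref{th:main}).

For the third statement, take the labels $\lambda_1,\lambda_2,\lambda_3$ of (Lemma \ref{lem:labels}). In an arbitrary directed graph, replace each arc $(v,u)$ by a path $v,y,z,u$ through two new vertices. Give the label $\lambda_1$ to the old vertices, $\lambda_2$ to each $y$ and $\lambda_3$ to each $z$. Call the resulting labelled graph $G$. A kernel of $G$ contains $z$ if and only if it omits $y$, that is, if and only if it contains $v$. So the kernels of the two graphs correspond bijectively. By (Lemma \ref{lem:gadget}), the original graph has a kernel exactly when $S^1(G)$ has a stable subsystem.
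\end{proof}

\subsection{The usual scales of truth degrees}

\begin{corollary}
Let $T$ be any t-norm. There is a canonical rule for $\max-T$ systems on $[0,1]$ if and only if $T$ is continuous.
\end{corollary}
\begin{proof}
A continuous t-norm gives a divisible chain. If $T$ is discontinuous, then so is some map $T(a,\cdot)$, see \cite{klement}. This increasing map then omits a value $b\le a$. The system (\ref{eq:two}) is a counterexample, and its analysis does not use residuation.
\end{proof}

\begin{corollary}
Let $T$ be a continuous t-norm. There is a canonical rule for the equations $A\,\Box^{\max}_T\,W=B$ with $p$ outputs if and only if $p\le2$. For $p=2$, one such rule uses $O(n^2m)$ comparisons and evaluations of $T$ and its residuum. For $p=2$, every canonical rule is P-hard, and none is given by an analytical formula.
\end{corollary}
\begin{proof}
For $p=1$, use (Proposition \ref{prop:chain}). For $p\ge3$, use (Example \ref{ex:three}), adding zero columns to $B$.

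For $p=2$, apply (Lemma \ref{lem:two}) with $H=\emptyset$, $D=N$, $\mu=\{1\}\times[0,1]$ and $\mu'=[0,1]\times\{1\}$. Both quotients are chains and $\mu\cap\mu'=\{(1,1)\}$, so the hypotheses hold. There are $O(n)$ evaluations of $P$ and $P'$, each costing $O(nm)$ operations. The lower bounds follow from (Lemma \ref{lem:circuit}), applied to the labels $\lambda_1,\lambda_2$ of (Example \ref{ex:three}).
\end{proof}

Let $L^I$ be the lattice of closed subintervals of $[0,1]$, ordered by comparing both endpoints. It is isomorphic to the lattice of Atanassov's intuitionistic truth degrees \cite{deschrijver}.

\begin{corollary}\label{cor:interval}
There is no canonical rule over any residuated lattice whose underlying lattice is $L^I$.
\end{corollary}
\begin{proof}
By (Theorem \ref{th:main}), we may assume divisibility. Fix $0<s<t<1$ and put
\[ \lambda_1=([t,t],[0,1],[t,t]),\qquad \lambda_2=([0,1],[s,s],[0,1]),\qquad \lambda_3=([s,s],[0,t],[s,s]). \]
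If $[0,1]x\le[t,t]$, then $[0,1]x\vee[s,s]y\le[t,t]$, so this join is not $[0,1]$. Hence $\lambda_1\rhd\lambda_2$.

If $[s,s]x\le[0,1]$, then $[s,s]x\vee[0,t]y$ has lower endpoint $0$, so it is not $[s,s]$. Hence $\lambda_2\rhd\lambda_3$.

Finally, suppose that $[t,t]x\vee[0,1]y=[t,t]$. Then $[t,t]x$ has lower endpoint $t$, so it equals $[t,t]$. By the first statement of (Lemma \ref{lem:stab}), $[0,t]x=[0,t]\not\le[s,s]$. Hence $\lambda_3\rhd\lambda_1$. We conclude by applying (Lemma \ref{lem:gadget}) to the directed triangle.
\end{proof}

A BL-algebra is a divisible residuated lattice satisfying $(x\to y)\vee(y\to x)=1$. MV-algebras are examples.

\begin{corollary}
There is a canonical rule over a BL-algebra if and only if it has at most two minimal prime filters.
\end{corollary}
\begin{proof}
The quotient by a prime filter is a chain, so the prime filters containing a given one are pairwise comparable. This excludes $\mathsf N$. It also shows that three pairwise incomparable prime filters exist exactly when there are at least three minimal ones. We apply (Theorem \ref{th:main}).
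\end{proof}

\section{Conclusion}

In this article, we found the limits of the canonical maximal consistent subsystem of \cite{baaj} among residuated lattices. An analytical formula exists exactly over divisible chains. A canonical choice exists exactly over narrow lattices, and over every other residuated lattice it already fails with at most six equations.

For $\max-T$ learning with a continuous t-norm, training data with two outputs can be reduced to a maximal consistent set without reference to their order. With three outputs, or with interval-valued data, a procedure must on some inputs use the numbering, randomness or additional information.

Our results concern finite systems and commutative integral products. We have not treated non-commutative products, and we make no claim about the size of the canonical subsystem compared with that of a largest consistent one.

\end{document}
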